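# AN ERGODIC THEOREM FOR DEFINABLE FAMILIES OF NONEXPANSIVE MAPPINGS AND HIERARCHICAL FIXED-POINT PROBLEMS IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

We consider a family of nonexpansive self-mappings of a compact convex subset of a Euclidean space which is semialgebraic or, more generally, definable in an o-minimal structure. We prove that its ergodic means are uniform limits of definable step functions, jointly in the parameters and in the number of iterations. The closed semigroup of all iterates has the same property as a function of the parameters. For a finite-dimensional hierarchical fixed-point problem with definable nonexpansive data $P,Q$ and a nonempty bounded solution set, it follows that the ergodic limit of the iterates of $tQ+(1-t)P$ converges to a solution as $t\to0$. No contraction and no stability of the fixed-point sets are required. The ergodic theorem fails without definability, and it fails for semialgebraic families with Lipschitz constant $1+t$.

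## 1. Introduction

Many methods of nonlinear analysis iterate a nonexpansive mapping that contains a small parameter, such as a penalty weight, a step size or a relaxation factor. When the underlying problem has several solutions, one would like to know whether the output settles on one of them as the parameter vanishes. We answer this question for definable data in finite dimension.

Our motivation is the hierarchical fixed-point problem of Moudafi and Maingé [16]. Given nonexpansive self-mappings $P,Q$ of a closed convex set $C$, it reads

$$\text{find } \bar x\in \operatorname{Fix}P\quad\text{such that}\quad \langle \bar x-Q\bar x,\,x-\bar x\rangle\ge0\quad\forall x\in\operatorname{Fix}P. \tag{1.1}$$

Let $S$ be its solution set. A point $\bar x\in\operatorname{Fix}P$ belongs to $S$ as soon as

$$\langle y-Qy,\,y-\bar x\rangle\ge0\quad\forall y\in\operatorname{Fix}P, \tag{1.2}$$

as one sees by taking $y=\bar x+\theta(x-\bar x)$ and letting $\theta\downarrow0$.

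The approach of [16] rests on the mappings $P_t=tQ+(1-t)P$. Weak cluster points of bounded curves $x_t\in\operatorname{Fix}P_t$ solve (1.1). To obtain a convergent curve, Moudafi and Maingé select $x_t$ by means of an auxiliary contraction and assume that

$$S\subset\liminf_{t\to0}\operatorname{Fix}P_t. \tag{1.3}$$

They reach a solution through two successive limits, extract an unspecified convergent diagonal in finite dimension, and leave the associated iterations for later study. Norm convergence of their iterated limit was obtained in [18], and the joint limit was shown not to exist in [6]. Schemes whose parameter changes at each step form a separate line of work, see [1, 5, 15].

Here we iterate $P_t$ itself. Set

$$M_N(T)=\frac1N\sum_{n=0}^{N-1}T^n,\qquad x_{t,N}=M_N(P_t)x_0. \tag{1.4}$$

If $\operatorname{Fix}P_t\neq\varnothing$, Baillon's theorem [2] gives a limit as $N\to\infty$, but says nothing about its dependence on $t$. The closest result we know is due to Baillon, Combettes and Cominetti [3, Theorem 3.4]. For under-relaxed compositions, they prove that the limit of the iterates converges as the relaxation vanishes, assuming the analogue of (1.3) and strong convergence of an associated flow. Without such assumptions, convergence can fail in $\mathbb R^3$ [7]. Condition (1.3) prevents any further motion once the iterates are near $S$. When it fails, even polynomial data can produce rotations and contractions inside $S$ on slower time scales (Example 2.14).

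Curves defined by equations with definable data are themselves definable, so they converge when they are bounded. This is how Bolte, Gaubert and Vigeral [4] treat discounted fixed points. That argument is not available for (1.4), because limits of iterates need not be definable in any o-minimal structure (Example 2.16).

Our main result, Theorem 2.8, provides a substitute. For every definable family $(T_\lambda)$ of nonexpansive self-mappings of a compact convex subset of $\mathbb R^d$, and every $\eta>0$, the pairs $(\lambda,N)$ can be divided by definable conditions into finitely many classes, on each of which $M_N(T_\lambda)$ varies by at most $\eta$. We assume neither continuity in $\lambda$, nor averagedness, nor a variational structure.

For (1.1) in $\mathbb R^d$, with definable $P,Q$ and nonempty bounded $S$, we deduce that $\lim_{t\to0}\lim_{N\to\infty}x_{t,N}$ exists and lies in $S$, without (1.3). Moreover, *every* definable diagonal with $t(N)\to0$ and $Nt(N)\to\infty$ converges to a solution (Theorem 2.13).

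The proof shows that all the iterates of a nonexpansive mapping are approximately determined by the one-step inequalities which it satisfies with polynomials of bounded degree. Several ingredients have known origins. Polynomial Lyapunov inequalities and occupation measures are used in [13], and the comparison of two solutions through a kernel goes back to [12]. The isometric action on limit sets is classical [9], as is the study of compact semigroups through their idempotents [11]. Step 4 of Proposition 2.5 is a form of the uniqueness argument for Moreau's sweeping process [14].

Throughout, $\mathbb R^d$ and its powers carry the Euclidean norm, $I$ is the identity, and $\operatorname{haus}$ is the Hausdorff distance. Recall that the nonempty closed subsets of a compact metric space form a compact space for this distance.

We fix an o-minimal structure on the real field [17], for instance that of the semialgebraic sets, and call its sets *definable*. A mapping is definable if its graph is, and a family $(T_\lambda)_{\lambda\in\Lambda}$ is definable if $(\lambda,x)\mapsto T_\lambda x$ is. Any set described by a first-order formula in definable sets and polynomial inequalities is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in a definable family.

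We will also use the following theorem of Daniilidis, David, Durand-Cartagena and Lemenant [10] on self-contracted curves. There is a constant $c_d$ such that, for all $u_0,\dots,u_J\in\mathbb R^d$,

$$\|u_j-u_l\|\le\|u_i-u_l\|\ \ \forall\, i\le j\le l\quad\Longrightarrow\quad\sum_{i<J}\|u_{i+1}-u_i\|\le c_d\operatorname{diam}\{u_0,\dots,u_J\}. \tag{1.5}$$

## 2. Convergence of iterative approximations

### 2.1. Limits of semigroups of iterates

Let $B\subset\mathbb R^d$ be nonempty, compact and convex, and let $\mathcal N$ be the set of its nonexpansive self-mappings. With the uniform distance, $\mathcal N$ is compact and composition is jointly continuous. Elements of $\mathcal N$ act componentwise on $B^m$. For $T\in\mathcal N$, put

$$\Sigma(T)=\overline{\{T^n;\ n\ge0\}}\subset\mathcal N. \tag{2.1}$$

An idempotent $e\in\mathcal N$ is a retraction onto its range $K_e=e(B)=\operatorname{Fix}e$. Definability plays no role until Section 2.3.

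We begin with three preliminary results, the first of which is classical.

**Lemma 2.1.** *Let $G\subset\mathcal N$ be a closed commutative semigroup containing $I$. Then $G$ has a least idempotent, that is, an idempotent $e$ with $ge=e$ for every idempotent $g\in G$. The restrictions to $K_e$ of the elements of $G$ form a group of bijections of $K_e$.*

*Proof.* The idempotents of $G$ form a compact set $E$ which is stable under products. Hence the closed sets $\{e\in E;\ ge=e\}$, $g\in E$, have the finite intersection property, and so have a common element $e$. By commutativity, $K_e$ is invariant under $G$.

Every compact semigroup contains an idempotent [11]. Thus, for $a\in G$, the closure of $\{a^j;\ j\ge1\}$ contains an idempotent, which has the form $ab$ with $b\in G$. Then $abe=e$, so $ab=ba=I$ on $K_e$. □

**Lemma 2.2.** *Suppose that $\Sigma(T_k)\to\Sigma$ for the Hausdorff distance.*

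(i) *$\Sigma$ is a closed commutative semigroup containing $I$.*

(ii) *If $T_k^{l_k}\to a$ and $T_k^{n_k}\to b$ along a subsequence, with $l_k\le n_k$, then $b\in a\Sigma$.*

(iii) *The ranges of the idempotents of $\Sigma$ are totally ordered by inclusion. If $K_g\subset K_e$, then $ge=eg=g$. In particular, an idempotent of $\Sigma$ is determined by its range.*

*Proof.* Every element of $\Sigma$ is the limit of a whole sequence $T_k^{n_k}$, and every cluster point of such a sequence is in $\Sigma$. This gives (i), and (ii) follows by taking a cluster point of $T_k^{n_k-l_k}$.

By (ii), two idempotents $e,g$ satisfy $g\in e\Sigma$ or $e\in g\Sigma$, so their ranges are nested. Finally, $K_g\subset K_e$ means that $eg=g$, and $\Sigma$ is commutative. □

To observe the iterates on one time scale, take $T_k\in\mathcal N$ and $h_k\in(0,1]$. After passing to a subsequence, we may assume that

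$$\{(nh_k,T_k^n);\ n\ge0,\ nh_k\le5\}\longrightarrow\Gamma\subset[0,5]\times\mathcal N \tag{2.2}$$

for the Hausdorff distance. Write $\Gamma(\sigma)=\{a;\ (\sigma,a)\in\Gamma\}$. As in Lemma 2.2(i), $\Gamma(0)$ is a closed commutative semigroup containing $I$. We call the range of its least idempotent the *core* of $\Gamma$. Points of the core return close to themselves with positive frequency.

**Lemma 2.3.** *Let $K$ be the core of $\Gamma$, let $x\in K^m$ and let $\rho>0$. Then*

$$\liminf_{k\to\infty}\ h_k\,\#\{n\ge0;\ \|(nh_k,T_k^nx)-(0,x)\|\le\rho\}>0. \tag{2.3}$$

*Proof.* By Lemma 2.1, the open sets $\{a\in\mathcal N;\ \|bax-x\|<\rho/4\}$, $b\in\Gamma(0)$, cover $\Gamma(0)$. Choose a finite subcover, indexed by $b_1,\dots,b_J$, and let $U$ be its union.

There is $\tau\in(0,\rho/4)$ such that $T_k^n\in U$ for all large $k$ and all $n\le\tau/h_k$. Otherwise, a subsequence of iterates outside $U$ with $nh_k\to0$ would have a cluster point in $\Gamma(0)\setminus U$.

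Choose $l_{j,k}$ with $(l_{j,k}h_k,T_k^{l_{j,k}})\to(0,b_j)$. For large $k$, each $n\le\tau/h_k$ has an index $j$ such that

$$\|T_k^{n+l_{j,k}}x-x\|\le\rho/2,\qquad (n+l_{j,k})h_k\le\rho/2.$$

Some index $j$ serves for at least $\tau/(Jh_k)$ values of $n$. So the lower limit in (2.3) is at least $\tau/J$. □

### 2.2. A comparison principle

For integers $m,q\ge1$, let $\mathcal P_{m,q}$ be the space of real polynomials of degree at most $2q$ on $\mathbb R\times(\mathbb R^d)^m$. We identify it with a Euclidean space through the coefficients. For $T\in\mathcal N$ and $h\in(0,1]$, let $D_{m,q}(T,h)$ be the set of pairs $(\Psi,\beta)\in\mathcal P_{m,q}\times\mathbb R$ such that

$$\Psi(s+h,Tx)\ge\Psi(s,x)-h\beta\qquad\forall (s,x)\in[0,2]\times B^m. \tag{2.4}$$

This set contains $(0,0)$. Enumerate the triples $(m_i,q_i,v_i)$, $i\ge1$, in which $v_i$ is a rational point of $\mathcal P_{m_i,q_i}\times\mathbb R$, and put

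$$\chi_i(T,h)=\min\{1,\operatorname{dist}(v_i,D_{m_i,q_i}(T,h))\},\qquad \chi=(\chi_i)_{i\ge1}. \tag{2.5}$$

The values of $\chi$ lie in the Hilbert cube, which we equip with the metric $\varrho(\xi,\xi')=\sum_i2^{-i}|\xi_i-\xi_i'|$.

We first compare two sequences of mappings on one time scale.

**Proposition 2.4.** *Let $(T_k,h_k)$ and $(T_k',h_k')$ have limits $\Gamma$ and $\Gamma'$ in the sense of (2.2), and suppose that*

$$\varrho\big(\chi(T_k,h_k),\chi(T'_k,h'_k)\big)\longrightarrow0. \tag{2.6}$$

*Then $\Gamma$ and $\Gamma'$ have the same core $K$. For each $\sigma\in[0,1]$, the sets $\Gamma(\sigma)$ and $\Gamma'(\sigma)$ have the same restrictions to $K$.*

*Proof.* Let $K,K'$ be the two cores. Fix $\sigma\in[0,1]$, $a'\in\Gamma'(\sigma)$ and $x\in K^m$. We claim that $y=(\sigma,a'x)$ belongs to the compact set

$$O=\{(s,ax);\ (s,a)\in\Gamma\}.$$

Suppose not, and choose $\rho\in(0,1/2)$ with $\operatorname{dist}(y,O)>2\rho$. Let $c>0$ be the lower limit in (2.3). Fix $\Delta>\operatorname{diam}([0,5]\times B^m)$ and an integer $q\ge1$. The function $\phi(r)=(1-r^2/\Delta^2)^q$ is positive and decreasing on $[0,\Delta)$. Set

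$$z_{k,n}=(nh_k,T_k^nx),\qquad N_k=\lceil4/h_k\rceil,\qquad \Psi_k(z)=h_k\sum_{n=0}^{N_k-1}\phi(\|z-z_{k,n}\|). \tag{2.7}$$

Then $N_kh_k\le5$ and $(N_k-1)h_k\ge3$. However large $N_k$ is, $\Psi_k$ belongs to $\mathcal P_{m,q}$, and its coefficients are bounded independently of $k$. Along a subsequence, $\Psi_k\to\Psi$.

Lemma 2.3 bounds $\Psi(0,x)$ from below. Also, for large $k$, all the points $z_{k,n}$ with $n<N_k$ are at distance more than $2\rho$ from $y$, by (2.2). Therefore

$$\Psi(0,x)\ge c\,\phi(\rho),\qquad \Psi(y)\le5\phi(2\rho). \tag{2.8}$$

Let $z=(s,u)\in[0,2]\times B^m$ and $z^+=(s+h_k,T_ku)$. Nonexpansiveness gives $\|z^+-z_{k,n+1}\|\le\|z-z_{k,n}\|$, and the first coordinates give $\|z-z_{k,N_k-1}\|\ge1$. Hence

$$\Psi_k(z^+)\ge h_k\sum_{n=0}^{N_k-2}\phi(\|z-z_{k,n}\|)\ge\Psi_k(z)-h_k\phi(1). \tag{2.9}$$

This says that $(\Psi_k,\phi(1))\in D_{m,q}(T_k,h_k)$. So the distance from $(\Psi,\phi(1))$ to $D_{m,q}(T_k,h_k)$ tends to $0$. Distance functions are $1$-Lipschitz and rational points are dense, so (2.6) provides

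$$(\Psi_k',\beta_k)\in D_{m,q}(T_k',h_k'),\qquad(\Psi_k',\beta_k)\longrightarrow(\Psi,\phi(1)).$$

Choose $n_k$ with $(n_kh_k',(T_k')^{n_k})\to(\sigma,a')$. For large $k$ we have $n_kh_k'\le2$, and $n_k$ applications of (2.4) yield

$$\Psi_k'\big(n_kh_k',(T_k')^{n_k}x\big)\ge\Psi_k'(0,x)-n_kh_k'\beta_k.$$

In the limit, $\Psi(y)\ge\Psi(0,x)-\phi(1)$. With (2.8) and $\phi(1)\le\phi(2\rho)$, we obtain

$$c\le6\left(\frac{\Delta^2-4\rho^2}{\Delta^2-\rho^2}\right)^{q}. \tag{2.10}$$

Since $c$ does not depend on $q$, this is false for large $q$. The claim is proved.

Apply the claim to the first $m$ terms of a dense sequence in $K$ and let $m\to\infty$. By compactness of $\Gamma(\sigma)$, some $a\in\Gamma(\sigma)$ agrees with $a'$ on $K$.

In particular, the least idempotent $e'$ of $\Gamma'(0)$ agrees on $K$ with an element of $\Gamma(0)$. Lemma 2.1 gives $e'(K)=K$, so $K\subset K'$. Exchanging the two sequences completes the proof. □

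We now pass to all time scales at once. Call $T,T'\in\mathcal N$ *$\delta$-similar* if for each $h\in(0,1]$ there is $h'\in(0,1]$ with $\varrho(\chi(T,h),\chi(T',h'))\le\delta$, and the same holds with $T$ and $T'$ exchanged.

**Proposition 2.5.** *For every $\eta>0$ there is $\delta>0$, depending only on $\eta$ and $B$, such that any two $\delta$-similar mappings $T,T'\in\mathcal N$ satisfy $\operatorname{haus}(\Sigma(T),\Sigma(T'))\le\eta$.*

*Proof.* By compactness, it suffices to consider $(1/k)$-similar mappings $T_k,T_k'$ with $\Sigma(T_k)\to\Sigma$ and $\Sigma(T_k')\to\Sigma'$, and to show that $\Sigma=\Sigma'$. Passing to subsequences does not change these limits.

*Step 1. For each $a\in\Sigma$ there are idempotents $e\in\Sigma$ and $e'\in\Sigma'$ such that*

$$K_e=K_{e'},\qquad a=ae,\qquad ae'\in\Sigma'. \tag{2.11}$$

Write $a=\lim T_k^{n_k}$. If $n_k=0$ infinitely often, then $a=I$ and we take $e=e'=I$.

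Otherwise, put $h_k=1/n_k$ for large $k$, choose $h_k'$ satisfying (2.6), and pass to a subsequence along which $\Gamma$ and $\Gamma'$ exist. Let $e,e'$ be the least idempotents of $\Gamma(0),\Gamma'(0)$. Along this subsequence,

$$e=\lim T_k^{l_k}\quad\text{with } l_k<n_k. \tag{2.12}$$

Lemma 2.2(ii) gives $a\in e\Sigma$, hence $a=ae$. In the same way, $a'=a'e'$ for every $a'\in\Gamma'(1)$.

Since $a\in\Gamma(1)$, Proposition 2.4 shows that $K_e=K_{e'}$ and that some $a'\in\Gamma'(1)$ agrees with $a$ on this set. Thus $ae'=a'e'=a'\in\Sigma'$.

*Step 2. The idempotents of $\Sigma$ and of $\Sigma'$ have the same ranges.*

If $a$ is an idempotent in (2.11), then $K_a\subset K_e=K_{e'}$. So $ae'$ takes its values in $K_a$ and fixes $K_a$ pointwise. It is therefore an idempotent of $\Sigma'$ with range $K_a$. The converse follows by symmetry.

Let $\mathcal K$ be this common chain of ranges. It contains $B$. For $K\in\mathcal K$, let $r_K\in\Sigma$ and $r_K'\in\Sigma'$ be the idempotents with range $K$. Call $K\supsetneq L$ in $\mathcal K$ *adjacent* if no member of $\mathcal K$ lies strictly between them.

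*Step 3. If $K\supsetneq L$ are adjacent, then $r_L=r_L'$ on $K$.*

Take $x\in K\setminus L$ and put $\theta=\operatorname{dist}(x,L)/2$. Write $r_L=\lim T_k^{j_k}$. For large $k$, there is a least integer $n_k$ with

$$\operatorname{dist}(x,T_k^{n_k}(B))\ge\theta,$$

and $1\le n_k\le j_k$. Pass to a subsequence with $T_k^{n_k}\to a$, and apply Step 1 with these exponents.

By (2.12) and the minimality of $n_k$, we have $\operatorname{dist}(x,K_e)\le\theta$. Hence $K_e\not\subset L$, and adjacency gives $K\subset K_e=K_{e'}$.

Let $g$ be an idempotent in the closure of $\{a^j;\ j\ge1\}$. Since $K_g\subset a(B)$ and $x\notin a(B)$, adjacency gives $K_g\subset L$. On the other hand, Lemma 2.2(ii) gives $r_L=ab$ with $b\in\Sigma$. Then $r_L=a^jb^j$, so $L\subset a^j(B)$ for every $j$, and thus $L\subset K_g$. We conclude that $g=r_L$.

As $a(B)\subset K_{e'}$, we have $a^je'=(ae')^j\in\Sigma'$ for every $j\ge1$. Hence $r_Le'\in\Sigma'$. This mapping is an idempotent with range $L$, so it equals $r_L'$. Since $e'=I$ on $K$, Step 3 follows.

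*Step 4. $r_L=r_L'$ for every $L\in\mathcal K$.*

Let $(y_i)$ be dense in $B$ and put $w(K)=\sum_i2^{-i}\operatorname{dist}(y_i,K)$. This function is strictly decreasing with respect to inclusion. The mapping $r_K'\mapsto w(K)$ is continuous and injective on the compact set of idempotents of $\Sigma'$. So $W=w(\mathcal K)$ is compact and the inverse mapping is uniformly continuous.

Given $\varepsilon>0$, choose $\theta>0$ such that $|w(K)-w(\tilde K)|\le\theta$ implies $\|r_K'-r_{\tilde K}'\|_\infty\le\varepsilon$. Select the least and greatest points of each nonempty set

$$W\cap[0,w(L)]\cap[j\theta,(j+1)\theta],\qquad j=0,1,\dots$$

They give a finite chain $B=K_0\supsetneq\dots\supsetneq K_J=L$. For each $i<J$, either $K_i,K_{i+1}$ are adjacent, or $\|r'_{K_{i+1}}-r'_{K_i}\|_\infty\le\varepsilon$.

Fix $x\in B$ and set $u_i=r_{K_i}x$, $u_i'=r_{K_i}'x$. By Lemma 2.2(iii), $u_{i+1}=r_{K_{i+1}}u_i$ and $u'_{i+1}=r'_{K_{i+1}}u'_i$. Hence

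$$\|u_{i+1}-p\|\le\|u_i-p\|,\qquad\|u'_{i+1}-p\|\le\|u'_i-p\|\qquad\forall p\in K_{i+1}. \tag{2.13}$$

As $u_l\in K_{i+1}$ for $l>i$, the sequence $(u_i)$ satisfies the hypothesis of (1.5).

For an adjacent pair, Step 3 gives $\|u_{i+1}-u_{i+1}'\|\le\|u_i-u_i'\|$. For any other pair, (2.13) gives

$$\begin{aligned}2\|u_{i+1}-u'_{i+1}\|^2&\le\|u_i-u'_{i+1}\|^2+\|u_{i+1}-u_i'\|^2\\&=\|u_i-u_i'\|^2+\|u_{i+1}-u_{i+1}'\|^2+2\langle u_{i+1}-u_i,\,u'_{i+1}-u_i'\rangle.\end{aligned}$$

In both cases,

$$\|u_{i+1}-u'_{i+1}\|^2\le\|u_i-u_i'\|^2+2\varepsilon\|u_{i+1}-u_i\|. \tag{2.14}$$

Since $u_0=u_0'=x$, summing and using (1.5) yields $\|r_Lx-r_L'x\|^2\le2\varepsilon c_d\operatorname{diam}B$. Letting $\varepsilon\to0$ proves Step 4.

We now know that $e=e'$ in (2.11). Thus every $a\in\Sigma$ satisfies $a=ae=ae'\in\Sigma'$. By symmetry, $\Sigma=\Sigma'$. □

### 2.3. The ergodic theorem for definable families

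Let $F$ map a set $X\subset\mathbb R^p$, not necessarily definable, into a complete metric space. We say that $F$ is *regulated* if, for every $\eta>0$, there is a finite partition of $\mathbb R^p$ into definable sets $X_i$ such that

$$\operatorname{diam}F(X\cap X_i)\le\eta\quad\text{for every } i. \tag{2.15}$$

In other words, $F$ is a uniform limit of step functions with definable steps. Bounded definable mappings are regulated, and a definable substitution of variables in a regulated mapping gives a regulated mapping.

**Lemma 2.6.** *Let $F$ be regulated on $X\times\mathbb N^*$. Then $\lim_{N\to\infty}F(\lambda,N)$ exists for every $\lambda\in X$ and is a regulated function of $\lambda$. The same holds for a real variable tending to an endpoint of an open interval.*

*Proof.* Take a partition $(X_i)$ as in (2.15). Let $X_i^\infty$ be the set of $\lambda$ such that $(\lambda,\nu)\in X_i$ for all large real $\nu$. These sets are definable, and by o-minimality they form a partition. For each $\lambda\in X$, a tail of $F(\lambda,\cdot)$ thus has diameter at most $\eta$. As $\eta$ is arbitrary, the limit exists. It varies by at most $\eta$ on each $X\cap X_i^\infty$. The argument for a real variable is the same. □

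To recover the means from a semigroup, we add a coordinate which records time. For $T\in\mathcal N$ and real $\nu\ge1$, define a nonexpansive self-mapping of $[0,2]\times B$ by

$$\widehat T_\nu(s,x)=\big(\min\{s+1/\nu,2\},\,Tx\big). \tag{2.16}$$

**Lemma 2.7.** *Let $T,T'\in\mathcal N$ and $0<\delta<1/2$. Let $N,N'$ be positive integers which are either equal or both at least $1/\delta$. If $\operatorname{haus}(\Sigma(\widehat T_N),\Sigma(\widehat T'_{N'}))<\delta$, then*

$$\|M_N(T)-M_{N'}(T')\|_\infty\le2\delta+5\sqrt\delta\operatorname{diam}B. \tag{2.17}$$

*Proof.* By hypothesis, for each $n\le N$ there is an integer $\pi(n)\ge0$ such that

$$|n/N-\pi(n)/N'|<\delta,\qquad\|T^n-(T')^{\pi(n)}\|_\infty<\delta,$$

and symmetrically with the two mappings exchanged.

Put $\kappa=\operatorname{diam}B$, $\tau=\sqrt\delta$ and $l=\lceil\tau N'\rceil$. We will use the fact that shifting the indices by $i$ in an average of $n$ consecutive terms of a sequence in $B$ changes it by at most $\kappa i/n$. Fix $x\in B$ and set

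$$v=\frac1{Nl}\sum_{n<N}\sum_{j<l}(T')^jT^nx,\qquad V(n)=\frac1l\sum_{j<l}(T')^{j+n}x.$$

Each $(T')^j$ with $j<l$ is within $\delta$ of some $T^i$ with $i/N\le\tau+\delta$. Hence

$$\|v-M_N(T)x\|\le\delta+\kappa(\tau+\delta).$$

Replacing $T^n$ by $(T')^{\pi(n)}$ instead, we find

$$\Big\|v-\int_0^1V\big(\pi(\lfloor sN\rfloor)\big)\,ds\Big\|\le\delta.$$

The assumption on $N,N'$ gives $|\pi(\lfloor sN\rfloor)-\lfloor sN'\rfloor|\le2\delta N'$. So this integral is within $2\kappa\delta N'/l\le2\kappa\tau$ of

$$\int_0^1V(\lfloor sN'\rfloor)\,ds=\frac1l\sum_{j<l}\frac1{N'}\sum_{n<N'}(T')^{j+n}x.$$

The last expression is within $\kappa\tau$ of $M_{N'}(T')x$. Adding the four estimates gives (2.17). □

We can now prove the main result.

**Theorem 2.8.** *Let $B\subset\mathbb R^d$ be nonempty, compact and convex, and let $(T_\lambda)_{\lambda\in\Lambda}$ be a definable family of nonexpansive self-mappings of $B$. Then*

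(i) *$\lambda\mapsto\Sigma(T_\lambda)$ is regulated on $\Lambda$ for the Hausdorff distance;*

(ii) *$(\lambda,N)\mapsto M_N(T_\lambda)$ is regulated on $\Lambda\times\mathbb N^*$ for the uniform distance.*

*Consequently, $R_\lambda=\lim_{N\to\infty}M_N(T_\lambda)$ is regulated. For every definable path $\lambda:[1,\infty)\to\Lambda$, the semigroups $\Sigma(T_{\lambda(\nu)})$ and the mappings $R_{\lambda(\nu)}$ converge as $\nu\to\infty$, and $M_N(T_{\lambda(N)})$ converges as $N\to\infty$.*

*Proof.* (i) Condition (2.4) is a first-order formula in $\lambda$, $h$, $\beta$ and the coefficients of $\Psi$. So each function $(\lambda,h)\mapsto\chi_i(T_\lambda,h)$ is definable.

Given $\eta>0$, take $\delta$ from Proposition 2.5. Cover the Hilbert cube by finitely many sets $U_j$ of diameter at most $\delta$, each described by interval conditions on finitely many coordinates. The sets

$$\Lambda_j=\{\lambda\in\Lambda;\ \exists h\in(0,1],\ \chi(T_\lambda,h)\in U_j\}$$

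are definable and generate a finite definable partition. If $\lambda,\lambda'\in\Lambda$ lie in the same piece, then $T_\lambda$ and $T_{\lambda'}$ are $\delta$-similar. Hence $\operatorname{haus}(\Sigma(T_\lambda),\Sigma(T_{\lambda'}))\le\eta$.

(ii) Given $\eta>0$, choose $\delta\in(0,1/2)$ so that the right side of (2.17) is at most $\eta$. Apply (i) on $[0,2]\times B$ to the family (2.16), indexed by $(\lambda,\nu)\in\Lambda\times[1,\infty)$. This gives a finite definable partition on whose pieces the semigroups vary by less than $\delta$. Refine it by the sets $\{\nu=j\}$, where $j$ ranges over the positive integers less than $1/\delta$. Lemma 2.7 then applies to any two points of $\Lambda\times\mathbb N^*$ in the same piece.

The remaining assertions follow by substitution and Lemma 2.6. □

**Corollary 2.9.** *Let $(T_\lambda)_{\lambda\in\Lambda}$ be a definable family of nonexpansive self-mappings of a closed convex set $C\subset\mathbb R^d$. Suppose that some ball contains a fixed point of each $T_\lambda$. Then $(\lambda,N)\mapsto M_N(T_\lambda)$ is regulated for the uniform distance on any bounded subset of $C$.*

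*Proof.* The fixed point $p_\lambda$ of least norm is a bounded definable function of $\lambda$, hence regulated. The mappings

$$\widetilde T_\lambda y=T_\lambda\big(\operatorname{proj}_C(y+p_\lambda)\big)-p_\lambda$$

form a definable family. They are nonexpansive and fix $0$, so they preserve every closed ball centered at $0$. For $x\in C$ we have $M_N(T_\lambda)x=p_\lambda+M_N(\widetilde T_\lambda)(x-p_\lambda)$. Since the means are nonexpansive, it suffices to apply Theorem 2.8 on a large enough ball. □

Two particular cases indicate the scope of these statements.

*Example 2.10 (several small parameters).* Start from finitely many definable nonexpansive self-mappings of $B$. Any fixed expression built from them by compositions and convex combinations is a definable family indexed by the weights. By Lemma 2.6, all iterated limits of its means exist when the independent weights tend to $0$ and $N$ tends to $\infty$, in any order. The value may depend on the order. This covers the mappings $sf+(1-s)P_t$ of [16] with $f$ merely nonexpansive, and the under-relaxed compositions of [3].

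*Example 2.11 (monotone evolution equations).* Let $(A_\lambda)$ be a definable family of maximal monotone operators on $\mathbb R^d$, each having a zero in a fixed ball. Let $u_\lambda$ solve $\dot u\in-A_\lambda u$ from $x_\lambda\in\overline{\operatorname{dom}}A_\lambda$, where $\lambda\mapsto x_\lambda$ is bounded and definable. The implicit Euler scheme converges uniformly on bounded time intervals [8], so

$$\frac1\tau\int_0^\tau u_\lambda(s)\,ds=\lim_{N\to\infty}M_N\big((I+\tfrac\tau NA_\lambda)^{-1}\big)x_\lambda.$$

Apply Corollary 2.9 to the resolvents $(I+\gamma A_\lambda)^{-1}$, substitute $\gamma=\tau/N$, and use Lemma 2.6. The time averages are thus regulated in $(\lambda,\tau)$, and their limits as $\tau\to\infty$ are regulated in $\lambda$.

### 2.4. Coupling the hierarchical method with ergodic approximation

Let $C\subset\mathbb R^d$ be closed and convex, and let $P,Q:C\to C$ be nonexpansive. We will assume that

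$$\text{there are } t_0\in(0,1)\text{ and a ball which meets }\operatorname{Fix}P_t\text{ for all }t\in(0,t_0). \tag{2.18}$$

**Lemma 2.12.** *Condition (2.18) holds if $C$ is nonempty and bounded, or if $S$ is nonempty and bounded.*

*Proof.* The first case is Brouwer's theorem. In the second, take $p\in S$ and a closed ball $D$ with center $p$ and radius $r$ whose interior contains $S$. Suppose that $\operatorname{Fix}P_{t_k}\cap D=\varnothing$ for a sequence $t_k\downarrow0$.

The mapping $\operatorname{proj}_D\circ P_{t_k}$ preserves $C\cap D$, so it has a fixed point $y_k$ there. Necessarily $\|y_k-p\|=r$ and $P_{t_k}y_k-y_k=\mu_k(y_k-p)$ with $\mu_k>0$. We may assume that $y_k\to y$. Monotonicity of $I-P_{t_k}$ gives

$$\frac{\mu_k}{t_k}\langle y_k-p,\,y_k-x\rangle\le\langle x-Qx,\,x-y_k\rangle\qquad\forall x\in\operatorname{Fix}P. \tag{2.19}$$

Taking $x=p$ shows that $\mu_k=O(t_k)$, so $y\in\operatorname{Fix}P$. For $x=p$, the right side then has a nonpositive limit by (1.1), whence $\mu_k/t_k\to0$. Passing to the limit in (2.19) and using (1.2), we get $y\in S$. This contradicts $\|y-p\|=r$. □

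**Theorem 2.13.** *Let $P,Q$ be definable nonexpansive self-mappings of a closed convex set $C\subset\mathbb R^d$, and assume (2.18). Let $x_0\in C$, and let $x_{t,N}$ be given by (1.4).*

(i) *The ergodic limits $R_t=\lim_{N\to\infty}M_N(P_t)$ converge as $t\to0$, uniformly on bounded sets. Their limit $R_0$ is a nonexpansive retraction of $C$ onto $\liminf_{t\to0}\operatorname{Fix}P_t$, and this set is contained in $S$. In particular,*

$$\lim_{t\to0}\lim_{N\to\infty}x_{t,N}=R_0x_0\in S. \tag{2.20}$$

(ii) *If $t(\cdot)$ is a positive definable function with $t(N)\to0$ and $Nt(N)\to\infty$, then the whole sequence $(x_{t(N),N})$ converges to a point of $S$.*

(iii) *For every $\eta>0$ there is an integer $J$ such that, for every $N$, the interval $(0,t_0)$ is the union of at most $J$ points and intervals on each of which $t\mapsto x_{t,N}$ varies by at most $\eta$.*

*Proof.* Apply Corollary 2.9 to $(P_t)_{0<t<t_0}$. The limits in (i) and (ii) exist by Lemma 2.6. Assertion (iii) follows from the uniform bound on the number of components of the sections $\{t;\ (t,N)\in X_i\}$ of a definable partition. It remains to locate the limits.

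Put $x_n=P_t^nx_0$. By (2.18), these points are bounded uniformly in $n$ and $t\in(0,t_0)$. For $y\in C$, expand the inequality $\|x_{n+1}-P_ty\|^2\le\|x_n-y\|^2$ and average over $n<N$. This gives

$$2\Big\langle x_{t,N}+\frac{x_N-x_0}N-y,\ y-P_ty\Big\rangle+\|y-P_ty\|^2\le\frac{\|x_0-y\|^2}N. \tag{2.21}$$

Taking $y=R_tx_0$ and letting $N\to\infty$ shows that $R_tx_0\in\operatorname{Fix}P_t$.

Suppose now that $t_k\to0$, $N_kt_k\to\infty$ and $x_{t_k,N_k}\to\bar x$. The choice $y=\bar x$ in (2.21) gives $P\bar x=\bar x$. For $y\in\operatorname{Fix}P$ we have $y-P_ty=t(y-Qy)$, so dividing (2.21) by $t_k$ and passing to the limit gives (1.2). Hence $\bar x\in S$. This proves (ii). Choosing $N_k$ large enough for each $t_k$, it also gives $R_0x_0\in S$.

Finally, $R_0$ is nonexpansive and takes its values in $\liminf_{t\to0}\operatorname{Fix}P_t$. If $y_t\in\operatorname{Fix}P_t$ and $y_t\to y$, then $\|R_ty-y\|\le2\|y-y_t\|\to0$. So $R_0$ fixes this set pointwise. □

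For such data, condition (1.3) is therefore not needed for convergence. It holds exactly when every solution is obtained in (2.20) from some starting point. In (ii), the single choice $t(N)=N^{-1/2}$ works for all these problems.

Replacing $P,Q$ by $(1-\alpha)I+\alpha P$ and $(1-\alpha)I+\alpha Q$, with $\alpha\in(0,1)$, changes neither $S$ nor $\operatorname{Fix}P_t$. Hence (i) also applies to the limit of the Krasnoselskii–Mann iterates of $P_t$, without taking means.

We end with three examples which delimit the results.

*Example 2.14 (slow motion inside the solution set).* Let $C=\{w\in\mathbb C;\ |w|\le1\}\times[0,1]$ and

$$P(w,y)=(w,0),\qquad Q(w,y)=(\psi(y)w,1),\qquad\psi(y)=1+\frac{iy^3-y^4}{16}.$$

The mapping $Q$ is nonexpansive because $|\psi|^2+|\psi'|^2\le1-y^4/8+27y^4/256\le1$. Here $S=\operatorname{Fix}P$ is a disc, whereas $\operatorname{Fix}P_t=\{(0,t)\}$, so (1.3) fails.

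For $x_0=(1,0)$ and $n\ge1$, we have $P_t^nx_0=(\omega^{n-1},t)$ with $\omega=1+(it^4-t^5)/16$. The orbit rotates on the time scale $t^{-4}$ and contracts on the scale $t^{-5}$.

Take $t=N^{-a}$ with $0<a<1$. The first component of $x_{t,N}$ tends to $1$ if $a>1/4$, to $\int_0^1e^{is/16}ds$ if $a=1/4$, and to $0$ if $a<1/4$. For $1/5<a<1/4$, the last iterates $P_t^Nx_0$ accumulate on a whole circle. Thus the limit in Theorem 2.13(ii) depends on the diagonal, and the mean cannot be replaced by the last iterate.

*Example 2.15 (definability cannot be dropped).* On $C=[-1,1]\times[0,1]$, let

$$P(w,y)=(w,0),\qquad Q(w,y)=\Big(w-\frac{y^2}{16}(w-\sin\ln y),\,1\Big),$$

extended by continuity to $y=0$. The gradient of the first component of $Q$ has squared norm at most $(1-y^2/16)^2+25y^2/256\le1$, so $Q$ is nonexpansive. We have $\operatorname{Fix}P_t=\{(\sin\ln t,t)\}$, and $R_tx_0$ has no limit as $t\to0$.

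*Example 2.16 (nonexpansiveness cannot be relaxed).* For $t\in(0,1)$, consider the semialgebraic nonexpansive self-mapping

$$g_t(\xi)=\xi-\min\{t,\tfrac32\max\{\xi,0\}\}$$

of $[-1,1]$. For each integer $k\ge2$, the orbit of $1$ ends at $0$ when $t=1/k$, and at $-t/3$ when $t=1/(k+2/3)$. Its limit is therefore not a definable function of $t$ in any o-minimal structure. So the limit $R_\lambda$ in Theorem 2.8 need not be definable.

Now define, on $[-1,1]\times[0,1]$,

$$G_t(\xi,\zeta)=\Big(g_t(\xi),\ \min\big\{1,(1-t^2)\zeta+t\max\{-\xi,0\}\big\}\Big).$$

This family is semialgebraic and $G_t$ is $(1+t)$-Lipschitz. Along the two sequences above, the second component of $\lim_nG_t^n(1,0)$ equals $0$ and $1/3$, respectively. The ergodic limit does not converge as $t\to0$.

*Conclusion.* On a compact convex subset of a Euclidean space, the ergodic means of a definable nonexpansive family are described, to any accuracy and for all times, by finitely many definable conditions. For definable hierarchical problems satisfying (2.18), this gives convergence to a single solution without a viscosity term and without (1.3). The proof uses compactness and gives no rate. It also uses the Euclidean norm, notably to make the kernel in (2.7) a polynomial. We do not know whether Theorem 2.8 holds for every definable norm.
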